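# A Short Proof of the Communication Bound for Distributed Hessian Free Empirical Risk Minimization with Accumulating Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short, self-contained proof of the main theorem of Jahani et al. (2020), which bounds the communication rounds of their Distributed Accumulated Newton Conjugate gradiEnt (DANCE) method. The Newton steps are counted by one inequality: each step either halves the optimality gap or lowers it by $1/48$. The conjugate gradient iterations are counted by changing alternate signs in a sum of orthogonal residuals. The proof needs no contraction estimate for the Newton decrement, no matrix comparison of Hessians at different points, and no polynomial approximation. It recovers the original constants under a looser tolerance. It also removes two logarithmic factors from the stated bound on total communication.

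## 1 Introduction

Many learning tasks ask for a minimizer $w^*$ of an expected risk

$$L(w)=\mathbb E_z[f(w,z)],\qquad w\in\mathbb R^d,$$

where $f$ is a loss and $z$ is a random data point. When only independent samples $z_1,\dots,z_N$ are available, one works with the empirical risks

$$L_n(w)=\frac1n\sum_{i=1}^n f(w,z_i),\qquad n\le N.$$

Adaptive sample size methods minimize these risks for a growing sequence of values of $n$, starting each stage from the output of the previous one. Mokhtari and Ribeiro (2016) take exact Newton steps in each stage, and Eisen et al. (2017) use a truncated Hessian. DANCE uses the inexact damped Newton method of Zhang and Xiao (2015), with directions computed by preconditioned conjugate gradients (PCG).

Theorem 1 of Jahani et al. (2020) bounds the communication in one stage of DANCE. Its proof multiplies two bounds quoted from Zhang and Xiao (2015), and those two bounds contain the work. The first counts Newton steps. It combines a descent estimate, a contraction estimate for the Newton decrement at consecutive iterates, and a conversion from decrements back to function values. The second counts PCG iterations, and rests on the Chebyshev bound for conjugate gradients (Daniel, 1967).

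Several works are close to our treatment of the Newton steps. The one-dimensional estimates we derive are classical (Nesterov and Nemirovskii, 1994; Nesterov, 2004, Section 4.1.4). Dvurechensky and Nesterov (2024, Theorem 3) compare the decrease of an exact damped step with the gap at the same point, and we carry this idea over to inexact steps. Hazan (2019, Section 10.3) proves a linear rate for approximate directions with a different step length. Gao and Goldfarb (2019, Theorem 6.2) prove an Armijo inequality that gives our descent bound (11) when the direction is orthogonal to its residual.

Conjugate gradients have also been analyzed without Chebyshev polynomials, by Karimi and Vavasis (2016) and by Diakonikolas and Orecchia (2019). The idea of summing orthogonal gradients goes back to Nemirovsky and Yudin (1983); see also Chewi (2026). Here the constant in the exponent matters. For condition number $\kappa$, the DANCE bound calls for a squared error of order $e^{-2t/\sqrt\kappa}$ after $t$ iterations, whereas the potential of Karimi and Vavasis gives $(1+\kappa^{-1/2})^{-t}$. We reach the required exponent with alternating signs and geometric weights. Both are familiar devices for tridiagonal matrices, but we have not seen them used for conjugate gradients in this way.

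**Table 1: Ingredients of the two proofs.**

| Part | Earlier proof, including the results it cites | This paper |
|---|---|---|
| Newton steps | descent, decrement contraction, conversion to the gap | one recursion for the gap |
| Self-concordance | matrix bounds relating Hessians at different points | one scalar bound on two segments |
| PCG iterations | orthogonality, Krylov optimality, diagonalization, Chebyshev polynomials | orthogonality and one telescoping sum |

In this paper, we prove both counts from the definitions, using no outside result beyond calculus and linear algebra. Table 1 shows what is removed. Section 2 gives the assumptions, Section 3 describes the method, Section 4 states the complexity bounds, and Section 5 concludes. The entire proof of the main theorem is in Appendices A.1–A.3.

## 2 Problem Formulation

The statistical accuracy $V_n>0$ is a number such that, for a set of $n$ independent samples,

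$$\sup_w|L(w)-L_n(w)|\le V_n \tag{1}$$

with probability at least $1-\vartheta$. For a constant $c>0$, the stage with $n$ samples minimizes

$$R_n(w)=L_n(w)+\frac{cV_n}{2}\|w\|^2 .$$

Let $w_n^*$ be the minimizer. A point $w$ is *$V_n$-suboptimal* if $R_n(w)-R_n(w_n^*)\le V_n$.

**Definition 1.** A convex $C^3$ function on $\mathbb R^d$ is *$\rho$-self-concordant* if its restriction $\phi$ to every line satisfies $|\phi'''|\le\rho\,(\phi'')^{3/2}$. It is *standard self-concordant* if this holds with $\rho=2$.

**Assumption 1.** Each $f(\cdot,z)$ is convex and $C^3$, and has an $M$-Lipschitz gradient.

**Assumption 2.** The risk $R_n$ is standard self-concordant.

Assumption 1 gives

$$\sigma I\preceq\nabla^2R_n(w)\preceq\Lambda I,\qquad \sigma:=cV_n,\quad \Lambda:=M+cV_n. \tag{2}$$

Jahani et al. leave the self-concordance parameter unnamed and note that rescaling makes it equal to 2. Their step length, and the result of Zhang and Xiao that they invoke, presuppose this normalization. Assumption 2 makes it explicit. Appendix A.6 treats general $\rho$ and shows that the theorem is false if the normalization is simply dropped.

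Throughout, $\omega(t)=t-\log(1+t)$, and $\lceil t\rceil$ is the least nonnegative integer that is at least $t$. Logarithms without a subscript are natural.

## 3 Distributed Accumulated Newton Conjugate Gradient Method

A stage of DANCE enlarges the sample from $m$ points to $n=\min\{\alpha m,N\}$ points, where $\alpha>1$. It starts at the previous output, $\tilde w_0=w_m$. At the iterate $\tilde w_k$, write $g=\nabla R_n(\tilde w_k)$ and $H=\nabla^2R_n(\tilde w_k)$. The method finds a vector $v_k$ with

$$\|g-Hv_k\|\le\epsilon_k \tag{3}$$

and sets

$$\tilde w_{k+1}=\tilde w_k-\frac{v_k}{1+\delta_k},\qquad \delta_k=(v_k^THv_k)^{1/2}. \tag{4}$$

The direction $v_k$ comes from PCG with preconditioner $P=\tilde H_n+\mu_nI$. Here $\tilde H_n$ is $\sigma I$ plus the average of the loss Hessians at $\tilde w_k$ over a subsample. PCG starts from $v^{(0)}=0$, $r_0=g$ and $u_0=s_0=P^{-1}g$, and iterates

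$$
\begin{aligned}
\eta_t&=\frac{r_t^Ts_t}{u_t^THu_t}, & v^{(t+1)}&=v^{(t)}+\eta_tu_t, & r_{t+1}&=r_t-\eta_tHu_t,\\
s_{t+1}&=P^{-1}r_{t+1}, & \zeta_t&=\frac{r_{t+1}^Ts_{t+1}}{r_t^Ts_t}, & u_{t+1}&=s_{t+1}+\zeta_tu_t .
\end{aligned}
$$

Thus $r_t=g-Hv^{(t)}$. PCG returns $v_k=v^{(t)}$ as soon as $\|r_t\|\le\epsilon_k$. The parameter $\mu_n$ is subject to the same condition as in Lemma 1 of Jahani et al.

**Assumption 3.** At each iterate, $\|\tilde H_n-H\|\le\mu_n$.

The choice $\mu_n=M$ always satisfies this condition, because both matrices lie between $\sigma I$ and $\Lambda I$.

**Lemma 1.** *Let Assumptions 1 and 3 hold, and put $\kappa=1+2\mu_n/(cV_n)$. If $g\ne0$ and $\epsilon_k>0$, then PCG stops after at most*

$$C_n(\epsilon_k)=\left\lceil\sqrt\kappa\,\log\frac{2\sqrt{\Lambda/\sigma}\,\|g\|}{\epsilon_k}\right\rceil$$

*iterations.*

Jahani et al. also write $C_n$ with $\log_2$. That quantity is at least as large, so both readings are covered.

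**Distributed implementation.** One round of communication computes $g$, and each PCG iteration uses one more round to compute $Hu_t$. The master node applies $P^{-1}$ and obtains $\delta_k^2=v_k^T(g-r_t)$ without communication.

## 4 Complexity Analysis

Let $\Delta_k=R_n(\tilde w_k)-R_n(w_n^*)$, and use the tolerance

$$\epsilon_k=\beta\Big(\frac{cV_n}{M+cV_n}\Big)^{1/2}\|\nabla R_n(\tilde w_k)\|,\qquad 0<\beta\le\frac13 . \tag{5}$$

With this choice, $C_n(\epsilon_k)=\lceil\sqrt\kappa\log(2\Lambda/(\beta\sigma))\rceil$ does not depend on $k$.

**Lemma 2.** *Let Assumptions 1 and 2 hold. For any $v_k$ satisfying (3) with tolerance (5), the step (4) gives*

$$\Delta_k-\Delta_{k+1}\ge\min\Big\{\frac{\Delta_k}{2},\frac1{48}\Big\}.$$

Lemmas 1 and 2 yield the main theorem.

**Theorem 1.** *Let Assumptions 1–3 hold, and choose $\epsilon_k$ by (5). From any starting point $w_m$, the number $T_n$ of communication rounds needed to reach a $V_n$-suboptimal point of $R_n$ satisfies*

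$$T_n\le K_n\big(1+C_n(\epsilon_k)\big),\qquad
K_n=\left\lceil\frac{R_n(w_m)-R_n(w_n^*)}{\frac12\omega(1/6)}\right\rceil+\left\lceil\log_2\frac{2\omega(1/6)}{V_n}\right\rceil .$$

*If $\Delta_0>0$, the same bound holds with $K_n$ replaced by*

$$K_n'=\lceil48\Delta_0\rceil+\lceil\log_2(\Delta_0/V_n)\rceil .$$

The first bound is Theorem 1 of Jahani et al., who state it for $\beta\le1/20$ and a $V_m$-suboptimal starting point. The statement above is deterministic. If $\mu_n$ is chosen so that Assumption 3 holds with high probability, the conclusion holds on that event.

The bound $K_n'$ is useful for a warm start, where $\Delta_0$ is comparable to $V_n$. In the next two results, $V_j=V_1j^{-\gamma}$ with $\gamma\in[1/2,1]$, and

$$B=3+(1-2^{-\gamma})\Big(2+\frac c2\|w^*\|^2\Big).$$

**Corollary 1.** *In the setting of Theorem 1, let $m<n\le2m$ and let $w_m$ be $V_m$-suboptimal for $R_m$. With probability at least $1-3\vartheta$, we have $\Delta_0\le BV_m$, and therefore*

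$$T_n\le\big(\lceil48BV_m\rceil+\lceil\log_2(2B)\rceil\big)\big(1+C_n(\epsilon_k)\big).$$

Substituting $\Delta_0\le BV_m$ into $K_n$ instead gives Corollary 1 of Jahani et al. That bound allows $O(\log n)$ Newton steps per stage, while the one above allows only a bounded number.

**Corollary 2.** *Run DANCE with $\alpha=2$ from a $V_{m_0}$-suboptimal point of $R_{m_0}$. Suppose that the hypotheses of Theorem 1 hold at every stage, with a fixed $\beta$ and with $\mu_n\le\mu$. With probability at least $1-3\vartheta\lceil\log_2(N/m_0)\rceil$, a $V_N$-suboptimal point of $R_N$ is reached in*

$$O\big(N^{\gamma/2}\log N\big)$$

*rounds. The implied constant depends only on $c,M,\mu,\beta,V_1$ and $\|w^*\|$.*

The corresponding bound of Jahani et al. has $\log^3N$ in place of $\log N$. Their Theorem 2 follows from it by taking $\gamma=1/2$ and charging $O(d^2)$ operations per round. With the same accounting, Corollary 2 gives $O(d^2N^{1/4}\log N)$. This accounting leaves out the workers' cost of passing over their samples.

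## 5 Conclusion

The communication bound for DANCE follows from two elementary arguments. A scalar inequality, applied along the step and along the segment to the minimizer, counts the Newton steps. A change of signs in a sum of residuals counts the PCG iterations. The Chebyshev bound has twice the exponent of our PCG estimate, but the theorem does not use that extra strength, so its constants are retained.

## A Technical Proofs

Both lemmas concern a single iterate, so $g$ and $H$ are fixed in their proofs. Put $\langle x,y\rangle_*=x^TH^{-1}y$, and let $\|\cdot\|_*$ be the associated norm. By (2),

$$\|x\|/\sqrt\Lambda\le\|x\|_*\le\|x\|/\sqrt\sigma . \tag{6}$$

### A.1 Proof of Lemma 1

Assumption 3 and (2) give $H\preceq P\preceq H+2\mu_nI\preceq\kappa H$. Hence $P^{-1}\preceq H^{-1}\preceq\kappa P^{-1}$.

**Orthogonality.** We first verify the relations of Hestenes and Stiefel (1952). As long as PCG runs,

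$$r_t^Tu_j=0,\qquad r_t^TP^{-1}r_j=0,\qquad u_t^THu_j=0\qquad(j<t). \tag{7}$$

Suppose that they hold up to $t$ and that $r_t\ne0$. Then $r_t^Tu_t=r_t^Ts_t>0$, so $u_t\ne0$ and $\eta_t>0$. The quantity $r_{t+1}^Tu_j=r_t^Tu_j-\eta_tu_t^THu_j$ vanishes for $j<t$ by (7), and for $j=t$ by the choice of $\eta_t$. The second relation follows because $P^{-1}r_j=s_j$ lies in the span of $u_0,\dots,u_j$. Finally,

$$\eta_j\,u_{t+1}^THu_j=s_{t+1}^T(r_j-r_{j+1})+\zeta_t\eta_j\,u_t^THu_j .$$

Both terms on the right vanish for $j<t$. For $j=t$, their sum is $-s_{t+1}^Tr_{t+1}+\zeta_tr_t^Ts_t=0$. This proves (7).

Since $r_j-r_{j+1}=\eta_jHu_j$, relations (7) say that:

- the vectors $r_0,\dots,r_t$ are orthogonal in the $P^{-1}$ inner product;
- the vectors $r_0-r_1,\dots,r_{t-1}-r_t,\,r_t$ are orthogonal in $\langle\cdot,\cdot\rangle_*$. In particular, $\|r_j\|_*\le\|r_0\|_*$ for $j\le t$.

**Changing signs.** Let $q=e^{2/\sqrt\kappa}$ and $b_j=q^{j+1}-q^j$, and set

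$$x=\sum_{j<t}b_j(r_j+r_{j+1}),\qquad y=\sum_{j<t}(-1)^jb_j(r_j-r_{j+1}).$$

The coefficient of $r_j$ in $y$ is $(-1)^j$ times its coefficient in $x$. The first orthogonality therefore gives $x^TP^{-1}x=y^TP^{-1}y$. Using the second, we obtain

$$\|x\|_*^2\le\kappa\,x^TP^{-1}x=\kappa\,y^TP^{-1}y\le\kappa\|y\|_*^2=\sum_{j<t}\kappa b_j^2\|r_j-r_{j+1}\|_*^2 . \tag{8}$$

**Telescoping.** Summing the identity

$$b_j(r_j+r_{j+1})=(q^{j+1}+q^j)(r_j-r_{j+1})+2q^{j+1}r_{j+1}-2q^jr_j$$

over $j<t$ gives

$$x+2r_0=\sum_{j<t}(q^{j+1}+q^j)(r_j-r_{j+1})+2q^tr_t .$$

The terms on the right are orthogonal in $\langle\cdot,\cdot\rangle_*$. Also $q^{j+1}+q^j\ge\sqrt\kappa\,b_j$, because $\frac{q-1}{q+1}=\tanh(1/\sqrt\kappa)\le1/\sqrt\kappa$. So (8) yields

$$\|x+2r_0\|_*^2\ge\|x\|_*^2+4q^{2t}\|r_t\|_*^2 .$$

Expand the left side, and use $\|x\|_*\le2\|r_0\|_*\sum_{j<t}b_j=2(q^t-1)\|r_0\|_*$. This gives

$$q^{2t}\|r_t\|_*^2\le\|r_0\|_*^2+\langle x,r_0\rangle_*\le2q^t\|r_0\|_*^2 .$$

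By (6), it follows that $\|r_t\|\le\sqrt{2\Lambda/\sigma}\;e^{-t/\sqrt\kappa}\|g\|$. The right side is at most $\epsilon_k$ when $t=C_n(\epsilon_k)$. ∎

### A.2 Proof of Lemma 2

Write $w=\tilde w_k$, $v=v_k$, $\delta=\delta_k$ and $\lambda=\|g\|_*$. By (3), (5) and (6),

$$\|g-Hv\|_*\le\lambda/3,\qquad\text{and hence}\qquad\delta=\|Hv\|_*\le4\lambda/3 . \tag{9}$$

If $g=0$, then $v=0$ and both gaps are zero. Otherwise $v\neq0$ and $w\ne w_n^*$.

For a vector $p\ne0$, let $\phi(t)=R_n(w-tp)$ and $\ell=(p^THp)^{1/2}$. Assumption 2 says that $(\phi'')^{-1/2}$ is 1-Lipschitz, and its value at $0$ is $1/\ell$. Thus, for $t\in[0,1]$,

$$\frac{\ell^2}{(1+t\ell)^2}\le\phi''(t)\le\frac{\ell^2}{(1-t\ell)^2}.$$

Here and in (10), the upper bound is asserted only when $\ell<1$. The integrals of the two bounds over $[0,t]$ are $t\ell^2/(1\pm t\ell)$. Since $\phi'(0)=-g^Tp$,

$$\frac{t\ell^2}{1+\ell}\le\phi'(t)+g^Tp\le\frac{t\ell^2}{1-\ell}\qquad(0\le t\le1). \tag{10}$$

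**Along the step.** Take $p=v/(1+\delta)$, so that $\ell=\delta/(1+\delta)<1$. Integrating the upper bound in (10) over $[0,1]$ gives

$$\Delta_k-\Delta_{k+1}\ge\frac{2g^Tv-\delta^2}{2(1+\delta)}=\frac{\lambda^2-\|g-Hv\|_*^2}{2(1+\delta)} . \tag{11}$$

By (9), this is at least $4\lambda^2/(9+12\lambda)$. That expression increases with $\lambda$ and equals $1/48$ at $\lambda=1/4$, so the lemma holds when $\lambda\ge1/4$. Suppose now that $\lambda<1/4$. Then the decrease is at least $\lambda^2/3$.

**Toward the minimizer.** Take $p=w-w_n^*$. Then $\phi'(1)=0$, and $g^Tp\le\lambda\ell$ by Cauchy–Schwarz. The lower bound in (10) at $t=1$ gives $\ell/(1+\ell)\le\lambda<1/4$, so $1/(1+\ell)>3/4$. Integrating the same bound over $[0,1]$ gives

$$\Delta_k\le g^Tp-\frac{\ell^2}{2(1+\ell)}\le\lambda\ell-\frac38\ell^2\le\frac23\lambda^2 .$$

Hence the decrease is at least $\lambda^2/3\ge\Delta_k/2$. ∎

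### A.3 Proof of Theorem 1

If $\Delta_0=0$, no step is needed. Otherwise fix $a\in(0,1/48]$. By Lemma 2, a step lowers a gap larger than $2a$ by at least $a$, and it at least halves any other gap. After $\lceil\Delta_0/a\rceil$ steps the gap is therefore at most $\min\{2a,\Delta_0\}$. Consequently $\Delta_k\le V_n$ whenever

$$k\ge\left\lceil\frac{\Delta_0}{a}\right\rceil+\left\lceil\log_2\frac{\min\{2a,\Delta_0\}}{V_n}\right\rceil .$$

Since $\omega(t)\le t^2/2$, we may take $a=\omega(1/6)\le1/72$, and the right side is then at most $K_n$. With $a=1/48$ it is at most $K_n'$. By Lemma 1, each step uses at most $1+C_n(\epsilon_k)$ rounds. ∎

### A.4 Proof of Corollary 1

The warm start estimate is due to Mokhtari and Ribeiro (2016, Proposition 5), and we include a proof. Let $L'$ be the average loss on the $n-m$ new samples. With probability at least $1-3\vartheta$, the bound (1) holds for $L_m$, $L_n$ and $L'$. Since $(n-m)V_{n-m}\le mV_m$, on this event we have

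$$\sup_w|L_n-L_m|=\frac{n-m}{n}\sup_w|L'-L_m|\le\frac{n-m}{n}(V_{n-m}+V_m)\le V_m .$$

Next, $L(w^*)\le L(w_n^*)$ and (1) give $L_n(w^*)-L_n(w_n^*)\le2V_n$. Together with $R_n(w_n^*)\le R_n(w^*)$, this yields

$$\frac c2\|w_n^*\|^2\le2+\frac c2\|w^*\|^2 .$$

Finally, $R_n(w)-R_m(w)=L_n(w)-L_m(w)-\frac c2(V_m-V_n)\|w\|^2$, and $0\le V_m-V_n\le(1-2^{-\gamma})V_m$. Therefore

$$\Delta_0\le\big[R_m(w_m)-R_m(w_n^*)\big]+2V_m+\frac c2(V_m-V_n)\|w_n^*\|^2\le BV_m,$$

because the bracket is at most $V_m$. Insert this bound and $V_m\le2V_n$ into $K_n'$. ∎

### A.5 Proof of Corollary 2

Apply Corollary 1 to each of the $\lceil\log_2(N/m_0)\rceil$ stages and take a union bound. Each stage needs at most $\lceil48BV_1\rceil+\lceil\log_2(2B)\rceil$ Newton steps. Since $\kappa$ and $\Lambda/\sigma$ are $O(n^\gamma)$, each step costs $O(n^{\gamma/2}\log N)$ rounds. The sample size doubles at every stage except possibly the last, so the values of $n^{\gamma/2}$ sum to $O(N^{\gamma/2})$. ∎

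### A.6 The normalization in Assumption 2

If $R_n$ is $\rho$-self-concordant with $\rho>0$, then $(\rho^2/4)R_n$ is standard self-concordant. As in Zhang and Xiao (2015, Section 3.2), running the method on this multiple leaves the directions unchanged and replaces the step length by $1/(1+\rho\delta_k/2)$. Theorem 1 then holds with $\Delta_0$ and $V_n$ multiplied by $\rho^2/4$ in $K_n$ and $K_n'$.

Without rescaling, the method can cycle. Let $d=1$ and $h(w)=\sqrt{1+w^2}+w^2/100$. Since $h'(2)>0.9$ and $0<h''(2)<0.11$, there is a $\theta>0$ with

$$\frac{h'(2)/h''(2)}{1+\sqrt\theta\,h'(2)/\sqrt{h''(2)}}=4 . \tag{12}$$

For every $z$, put $f(w,z)=\theta(\sqrt{1+w^2}+w^2/200)$. This loss satisfies Assumption 1. It is strongly convex with bounded third derivative, so it is self-concordant for some $\rho$. The bound (1) holds trivially.

Take $c=1/100$, $n=2m$, $V_m=2\theta$ and $V_n=\theta$, so that $R_n=\theta h$. The point $w_m=2$ is $V_m$-suboptimal, since its gap for $R_m$ is $\theta(\sqrt5-0.94)<2\theta$. In one dimension PCG returns the exact Newton direction. By (12) and symmetry, the update (4) alternates between $2$ and $-2$. The gap for $R_n$ stays at $\theta(\sqrt5-0.96)>V_n$, so the stage never reaches its statistical accuracy.
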